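# Approximation of Prescribed Dynamics by the Extended Kalman Filter as a Parameter Estimator for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The extended Kalman filter (EKF) is often used to estimate unknown entries of the dynamics matrix of a linear stochastic system. Its estimates are governed by a differential equation, for which the true parameter is a stationary point if the model and the noise covariances are correct. It is shown that, up to approximation, this is the only restriction on the motion of the estimates. Let $g(\theta,\theta_0)$ be any smooth vector field, defined for estimates $\theta$ and true values $\theta_0$ in a ball, that vanishes for $\theta=\theta_0$. There is an open set of stable single-output time series models, of high order and with identity noise covariances, for which the equation approximates $\dot\theta=g(\theta,\theta_0)$ for all $\theta_0$ at once. The expected negative log likelihood of these models is strictly convex on the ball. In particular, there are Gaussian models with two unknown entries for which the estimates circle the true value forever, while their computed covariance tends to zero. This happens with probability tending to one as the initial parameter covariance tends to zero, even if the filter is started at the true value.

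## I. INTRODUCTION

Unknown constants in a linear state-space model can be estimated by appending them to the state and applying the extended Kalman filter (EKF) to the resulting nonlinear system [1]. At each step the system is linearized about the current estimate, and one step of the ordinary Kalman filter is taken.

The asymptotic theory of this method is due to Ljung [2], who used the technique of [3] to associate with it a differential equation in the time $\tau=\log t$. He found that incorrect noise covariances cause bias. With correct covariances the true parameter is a stationary point, but his first-order example has spurious stable points and divergent solutions, and he saw no guarantee of local stability in general. He traced the difficulty to a missing term, the derivative of the Kalman gain. When this term is added, the algorithm becomes a descent method.

The analysis was extended to the EKF based on filtered state estimates in [4], [5], and to continuous time in [6]. Instability of the true parameter is known for the related extended least squares method [7]. On the positive side, the EKF is a local observer for noise-free systems under observability conditions [8], [9], and it is a natural gradient method for a particular choice of process noise [10]. The chaotic behavior of Kalman filtering studied in [11] concerns filter equations whose data correspond to no stochastic system, and is a different phenomenon.

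These results leave it open how much of the descent structure survives in the unmodified EKF. Its drift is the gradient of a criterion with the Kalman gain held fixed, and that gain is itself optimal for the current model. One might therefore expect, for instance, that bounded estimates must settle somewhere. The question considered here is: *which vector fields can drive the EKF estimates when the model and the noise covariances are exactly right?* To my knowledge it has not been raised before.

The answer is that every smooth field that vanishes at the true parameter can be approximated on a given ball, together with any number of derivatives. Its dependence on the true parameter can be prescribed as well. It is enough to use a scalar output, identity noise covariances, and unknown entries in one column of the dynamics matrix, provided the order of the model may be large. The expected negative log likelihood can at the same time be made strictly convex. For Gaussian noise and a small initial parameter covariance, we also show that the algorithm itself follows these dynamics with high probability, without projection or regularization. Results of this type are known in other fields, for competing species [12] and for learning in games [13]. They suggested the form of the question, but the construction here is different.

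## II. THE SYSTEM

We consider models

$$
x(t+1)=A(\theta)x(t)+v(t),\qquad y(t)=Cx(t)+e(t) \tag{2.1}
$$

where $y$ is scalar, $x\in\mathbb R^n$, and $\theta\in\mathbb R^d$. The first $d$ entries of the last column of the dynamics matrix are unknown:

$$
A(\theta)x=\bar Ax+\Gamma\theta\,x_n,\qquad \Gamma=(I_d\ \ 0)^T. \tag{2.2}
$$

The sequences $v$ and $e$ are independent, zero-mean, white, and Gaussian, with covariances $Q^v$ and $Q^e$. Except in an intermediate step of Appendix II,

$$
Q^v=I,\qquad Q^e=1. \tag{2.3}
$$

A *model* is thus a pair $(\bar A,C)$.

The parameter ranges over a closed ball $D$, on which $A(\theta)$ is assumed to be stable. The data are the stationary output of (2.1) for a true value $\theta_0\in D$. The user knows $\bar A$, $C$, $Q^v$, and $Q^e$ exactly.

## III. THE ALGORITHM

Following Friedland [14], write the EKF covariance matrix of the extended state $(x,\theta)$ as

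$$
\begin{pmatrix}\Pi+W\Sigma W^T& W\Sigma\\ \Sigma W^T&\Sigma\end{pmatrix}.
$$

This is the covariance of a Gaussian law in which $\theta$ has covariance $\Sigma$ and, given $\theta$, the state has mean $\hat x+W(\theta-\hat\theta)$ and covariance $\Pi$. Conditioning this law on $y(t)$ gives the measurement update. With the argument $t$ suppressed, put

$$
\varepsilon=y-C\hat x,\quad \psi=W^TC^T,\quad S=C\Pi C^T+Q^e,\quad \ell=\Pi C^T/S. \tag{3.1}
$$

Then

$$
\begin{aligned}
\Sigma^{-1}(t+1)&=\Sigma^{-1}+\psi\psi^T/S,\\
\hat\theta(t+1)&=\hat\theta+\Delta,\qquad \Delta=\Sigma(t+1)\psi\varepsilon/S,\\
x^+&=\hat x+\ell\varepsilon+(I-\ell C)W\Delta .
\end{aligned}\tag{3.2}
$$

For the time update, (2.1) is linearized at a point $(x^*,\theta^*)$. With $F_t=A(\theta^*)(I-\ell C)$, this gives

$$
\begin{aligned}
\hat x(t+1)&=A(\theta^*)x^++x_n^*\,\Gamma\,(\hat\theta(t+1)-\theta^*),\\
W(t+1)&=F_tW+x_n^*\,\Gamma,\\
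\Pi(t+1)&=F_t\Pi A^T(\theta^*)+Q^v .
\end{aligned}\tag{3.3}
$$

The *predictor form*, studied in [2], uses $(x^*,\theta^*)=(\hat x(t),\hat\theta(t))$. The *filter form*, studied in [4], [5], uses $(x^+(t),\hat\theta(t+1))$. All results below hold for both.

It is convenient to start the clock at an integer $T$, with

$$
\hat x(T)=0,\quad W(T)=0,\quad \Pi(T)=\Pi_0,\quad \Sigma(T)=(TR_0)^{-1}. \tag{3.4}
$$

Here $\Pi_0>0$, $R_0>0$, and the initial estimate $\hat\theta(T)$ are fixed. Since the data are stationary, a large $T$ just means a small initial parameter covariance. We write $R(t)=\Sigma^{-1}(t)/t$.

## IV. THE ASSOCIATED DIFFERENTIAL EQUATION

Fix $\theta\in D$. Let $\Pi(\theta)$ be the stabilizing stationary solution of the Riccati equation in (3.3), and let $S(\theta)$, $\ell(\theta)$, and $F(\theta)$ correspond to it. Define stationary processes by

$$
\begin{aligned}
\hat x(t+1;\theta)&=A(\theta)[\hat x(t;\theta)+\ell(\theta)\varepsilon(t;\theta)],&
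\varepsilon(t;\theta)&=y(t)-C\hat x(t;\theta),\\
W(t+1;\theta)&=F(\theta)W(t;\theta)+x_n^*(t;\theta)\Gamma,&
\psi(t;\theta)&=W^T(t;\theta)C^T .
\end{aligned}\tag{4.1}
$$

Here $x^*=\hat x$ in the predictor form and $x^*=\hat x+\ell\varepsilon$ in the filter form. With expectation taken under the true value $\theta_0$, let

$$
\begin{aligned}
f(\theta,\theta_0)&=E\,\psi(t;\theta)\varepsilon(t;\theta)/S(\theta),\\
G(\theta,\theta_0)&=E\,\psi(t;\theta)\psi^T(t;\theta)/S(\theta),\\
V(\theta,\theta_0)&=\tfrac12\left[E\,\varepsilon^2(t;\theta)/S(\theta)+\log S(\theta)\right].
\end{aligned}\tag{4.2}
$$

Up to a constant, $V$ is the expected negative log likelihood per observation. It is minimized by $\theta=\theta_0$. The differential equation of [2], without regularization, is

$$
\frac{d\theta}{d\tau}=R^{-1}f(\theta,\theta_0),\qquad
\frac{dR}{d\tau}=G(\theta,\theta_0)-R. \tag{4.3}
$$

We consider it for $\theta$ in the interior of $D$ and $R>0$. The true innovation $\varepsilon(t;\theta_0)$ is independent of the past outputs, which determine $\psi(t;\theta_0)$. Hence

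$$
f(\theta_0,\theta_0)=0. \tag{4.4}
$$

The convergence lemma of [2] concerns a regularized algorithm, and requires either a projection or a boundedness assumption. We use the following version instead. An *attractor* means a compact, invariant, asymptotically stable set.

*Lemma 4.1:* Let $\Omega$ be an attractor of (4.3), and consider the algorithm (3.1)–(3.4).

1) Suppose that $(\hat\theta(T),R_0)$ lies in the domain of attraction of $\Omega$. Then, with probability $1-O(1/T)$,

$$
(\hat\theta(t),R(t))\to\Omega\quad\text{as }t\to\infty .
$$

On the same event, for each fixed $\bar\tau$, the distance between $(\hat\theta(t'),R(t'))$ and the solution of (4.3) started at $(\hat\theta(t),R(t))$ and evaluated at time $\log(t'/t)$ tends to zero as $t\to\infty$, uniformly for $t\le t'\le te^{\bar\tau}$.

2) Let $\mathcal B\subset\operatorname{int}D$ be a closed ball centered at $\theta_0$. Let $\mathcal R$ be a compact convex set of positive definite matrices whose interior contains $R_0$ and $G(\theta,\theta_0)$ for all $\theta\in\mathcal B$. Suppose that $\partial\mathcal B\times\mathcal R$ lies in the domain of attraction of $\Omega$, and that for some $c_0>0$,

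$$
(\theta-\theta_0)^TR^{-1}f(\theta,\theta_0)\ge c_0|\theta-\theta_0|^2\quad\text{on }\mathcal B\times\mathcal R. \tag{4.5}
$$

Then the conclusions of 1) hold for $\hat\theta(T)=\theta_0$, with probability tending to one as $T\to\infty$.

*Proof:* See Appendix I.

## V. A CLASS OF MODELS BUILT FROM DELAYS

### A. The Construction

Let $z$ denote the unit delay, $zw(t)=w(t-1)$. For absolutely summable Laurent series with real coefficients, write $\langle X,Y\rangle=\sum_iX_iY_i$ and $\|X\|^2=\langle X,X\rangle$. For unit white noise $w$ we then have $E[Xw(t)\cdot Yw(t)]=\langle X,Y\rangle$. Let $[X]_+$ retain the powers $z^i$ with $i\ge1$ for the predictor form, and with $i\ge0$ for the filter form.

Consider the network

$$
u(t)=\theta x_n(t),\qquad x_n(t)=b(z)w(t)+m^T(z)u(t),\qquad y(t)=w(t)+\mu\,a^T(z)u(t). \tag{5.1}
$$

Here $b$ is a Laurent polynomial, $a$ and $m$ are $d$-vectors of such polynomials, and $\mu$ is small. Negative powers in $b$ cause no difficulty. They mean that the noise enters the system some steps before it reaches the output, so that part of it is multiplied by $\theta$ before it can be observed. Put

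$$
h_\theta=\frac{\theta^Ta}{1-\theta^Tm},\qquad
\rho_\theta=(1-\theta^Tm)\left[\frac{b}{1-\theta^Tm}\right]_+ , \tag{5.2}
$$

and let $\nabla$ denote the gradient in $\theta$.

*Lemma 5.1:* Let the components of $m$ be polynomials divisible by $z^2$, with $|\theta^Tm(z)|<1$ for $|z|\le1$ and $\theta\in D$. Let $k$ be given. There is a sequence of models (2.1)–(2.3), stable on $D$, and of numbers $\mu>0$, along which

$$
\begin{aligned}
\mu^{-2}f&\to\langle\rho_\theta\nabla h_\theta,\ b\,(h_{\theta_0}-h_\theta)\rangle,\\
\mu^{-2}G&\to\langle\rho_\theta\nabla h_\theta,\ \rho_\theta\nabla h_\theta^T\rangle,\\
\mu^{-2}(V-\text{const})&\to\tfrac12\|b\,(h_{\theta_0}-h_\theta)\|^2
\end{aligned}\tag{5.3}
$$

in $C^k(D\times D)$. The same sequence serves for both forms of the algorithm.

*Proof:* See Appendix II.

The likelihood gradient in (5.3) involves $b\nabla h_\theta$, whereas the EKF uses $\rho_\theta\nabla h_\theta$. The difference is the missing term of [2]. Terms of $b$ with very negative exponents hardly affect $\rho_\theta$, but they do affect the residuals. They can therefore be used to change $f$ without changing $G$.

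### B. A Simple Example

Let $d=2$, $m=0$, and

$$
a=(1+z^3)\begin{pmatrix}1\\ z\end{pmatrix},\qquad b=z+2z^{-1}-2z^{-2}-2z^{-3}.
$$

Then $\rho_\theta=z$ and $\nabla h_\theta=a$. Direct multiplication gives

$$
\langle za,za^T\rangle=2I,\qquad \langle za,ba^T\rangle=2J,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

In the limit (5.3), $V$ is a positive definite quadratic form in $\theta-\theta_0$, while $G^{-1}f=J(\theta_0-\theta)$. The limiting motion is a rotation about the true value.

## VI. APPROXIMATION OF A GENERAL VECTOR FIELD

We can now show that (4.4) is the only restriction.

*Theorem 6.1:* Let $D\subset\mathbb R^d$ be a closed ball, and let $g:D\times D\to\mathbb R^d$ be smooth, with $g(\theta,\theta)=0$. Let $k\ge0$ and $\delta>0$. Then there are an order $n$, a number $\gamma>0$, and a nonempty open set of models $(\bar A,C)$ of the form (2.1)–(2.3) with the following properties.

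1) $A(\theta)$ is stable for all $\theta\in D$.

2) For every $\theta_0\in D$, the Hessian of $V(\cdot,\theta_0)$ is positive definite throughout $D$.

3) For both forms of the EKF,

$$
\|\gamma^{-1}f-g\|_{C^k(D\times D)}+\|\gamma^{-1}G-I\|_{C^k(D\times D)}<\delta . \tag{6.1}
$$

*Remark:* In terms of $\tilde R=R/\gamma$, equation (4.3) is thus a small perturbation of

$$
\frac{d\theta}{d\tau}=\tilde R^{-1}g(\theta,\theta_0),\qquad \frac{d\tilde R}{d\tau}=I-\tilde R. \tag{6.2}
$$

Here $\tilde R\to I$, and on $\tilde R=I$ the flow is that of $g$, with no change of time scale. By 2), the parameter is identifiable on $D$, and $\theta_0$ is the only stationary point of $V(\cdot,\theta_0)$. Since the set of models is open, the result does not depend on exact cancellations or on nonminimal realizations.

*Proof:* We may take $k\ge2$. We may also take $g$ to be a polynomial: approximate it by a polynomial $\tilde g$ in $C^k$ and use $\tilde g(\theta,\theta')-\tilde g(\theta,\theta)$. For a multi-index $\alpha$, let $C_\alpha=|\alpha|!/\alpha!$. Choose an integer $p$ and numbers $c_{j\alpha\beta}$ such that

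$$
2\,[\,g_j(\theta,\theta')-g_j(\theta,0)-\theta'_j\,]
=\sum_{|\alpha|\le p,\ 1\le|\beta|\le p}c_{j\alpha\beta}\,C_\alpha C_\beta\,\theta^\alpha\theta'^\beta . \tag{6.3}
$$

This is possible because the left side vanishes for $\theta'=0$.

*Step 1: Filters in several variables.* We first work with absolutely summable Laurent series in the independent variables

$$
\xi_1,\dots,\xi_d,\ \zeta_1,\dots,\zeta_d,\ \eta_1,\dots,\eta_d,\ \omega,\ \lambda,\ \sigma, \tag{6.4}
$$

taken in this order. Distinct monomials are orthonormal for $\langle\cdot,\cdot\rangle$. In this setting $[\,\cdot\,]_+$ retains the constant term and those monomials whose last nonzero exponent is positive.

Let $\pi=\zeta+\eta$. For small $s>0$ put

$$
a=\xi+\sigma\zeta,\qquad m=s\lambda\pi,\qquad b=b'+b'',
$$

where

$$
b'=\sum_{i=0}^p(\omega/\lambda)^i,\qquad
b''=\sigma^{-1}\sum_{j,\alpha,\beta}c_{j\alpha\beta}\,s^{1-|\alpha|-|\beta|}\,
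\xi_j\,\eta^\alpha\zeta^{-\beta}\,\omega^{|\alpha|}\lambda^{1-|\beta|}.
$$

Define $h_\theta$ and $\rho_\theta$ by (5.2). Then

$$
h_\theta=\sum_{l\ge0}(s\lambda)^l(\theta^Ta)(\theta^T\pi)^l . \tag{6.5}
$$

For small $s$, this series and its $\theta$-derivatives converge absolutely and uniformly on $D$.

Every monomial of $b''/(1-\theta^Tm)$ has $\sigma$-exponent $-1$, and is removed by $[\,\cdot\,]_+$. The term $(\omega/\lambda)^i(\theta^Tm)^l$ is retained exactly when $l\ge i$. Therefore

$$
\rho_\theta=\sum_{i=0}^p(s\omega\,\theta^T\pi)^i . \tag{6.6}
$$

*Step 2: The limit $s\to0$.* All limits in this step hold in $C^k$. By (6.5) and (6.6), $\rho_\theta\nabla h_\theta\to a$ and $h_\theta\to\theta^Ta$. Hence

$$
\langle\rho_\theta\nabla h_\theta,\rho_\theta\nabla h_\theta^T\rangle\to2I,\qquad
\langle\rho_\theta\nabla h_\theta,\ b'h_{\theta'}\rangle\to2\theta' . \tag{6.7}
$$

Next consider the contribution of the term $(j,\alpha,\beta)$ of $b''$ to $\langle\rho_\theta\,\partial_ih_\theta,\ b''h_{\theta'}\rangle$. Matching the exponents of $\omega$ selects the term of index $|\alpha|$ in (6.6). Matching those of $\lambda$ pairs the term of index $l$ in $\partial_ih_\theta$ with that of index $l+|\beta|-1$ in $h_{\theta'}$. The total power of $s$ is then

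$$
(1-|\alpha|-|\beta|)+|\alpha|+l+(l+|\beta|-1)=2l .
$$

The terms with $l\ge1$ thus sum to $O(s^2)$. For $l=0$, the exponent of $\sigma$ is $0$ or $1$ on the left and $-1$ or $0$ on the right. What remains is

$$
c_{j\alpha\beta}\left\langle\xi_i(\theta^T\pi)^{|\alpha|},\ \
\xi_j\,\eta^\alpha\zeta^{-\beta}\,(\theta'^T\zeta)(\theta'^T\pi)^{|\beta|-1}\right\rangle .
$$

This vanishes unless $i=j$. No negative powers of $\zeta$ occur on the left. The polynomial $(\theta'^T\zeta)(\theta'^T\pi)^{|\beta|-1}$ is homogeneous of degree $|\beta|$ in $(\zeta,\eta)$, so it can contribute only its monomial $\zeta^\beta$, whose coefficient is $C_\beta\theta'^\beta$. The factor $(\theta^T\pi)^{|\alpha|}$ must then contribute $\eta^\alpha$, whose coefficient is $C_\alpha\theta^\alpha$. Summing, and using (6.3) and (6.7), we obtain

$$
\langle\rho_\theta\nabla h_\theta,\ b\,h_{\theta'}\rangle\to2\,[\,g(\theta,\theta')-g(\theta,0)\,].
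$$

Subtract the case $\theta'=\theta$ from the case $\theta'=\theta_0$. Since $g(\theta,\theta)=0$,

$$
\langle\rho_\theta\nabla h_\theta,\ b\,(h_{\theta_0}-h_\theta)\rangle\to2g(\theta,\theta_0). \tag{6.8}
$$

Finally, $b$ involves a fixed finite set of monomials. Along a sequence $s\to0$, therefore, $b/\|b\|$ converges to a nonzero Laurent polynomial $b_0$, and

$$
\|b\|^{-2}\,\|b\,(h_{\theta_0}-h_\theta)\|^2\to\|b_0\,(\theta_0-\theta)^Ta\|^2 . \tag{6.9}
$$

The right side is a positive definite quadratic form in $\theta_0-\theta$, because the $a_j$ are linearly independent and a product of nonzero Laurent polynomials is nonzero. Fix $s$ so small that the errors in (6.7) and (6.8) are less than $\delta/4$, and that the left side of (6.9) has a positive definite Hessian in $\theta$ on $D\times D$.

*Step 3: Return to one variable.* Let $M\ge2$ be an integer. Substitute $z^M,z^{M^2},z^{M^3},\dots$ for the variables (6.4), and then multiply $b$ by $z$. For small $s$, the resulting filters satisfy the assumptions of Lemma 5.1. If all exponents of a series $X$ are multiples of $M$, then $[zX]_+$ is $z$ times the part of $X$ with nonnegative exponents, for both forms of the algorithm. The extra factor $z$ cancels in (5.3).

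Any fixed nonconstant monomial in (6.4) becomes, for large $M$, a nonzero power of $z$ whose exponent has the sign of the monomial's last nonzero exponent. On any finite set of monomials, the substitution therefore eventually preserves both $\langle\cdot,\cdot\rangle$ and the truncation. It never increases the sum of the absolute values of the coefficients, so the tails of all the series are small uniformly in $M$, $\theta$, and $\theta_0$. The same holds for their derivatives. Hence, as $M\to\infty$, the right sides of (5.3) converge in $C^k$ to their counterparts in Step 2.

Fix a large $M$, take a model far along the sequence of Lemma 5.1, and put $\gamma=2\mu^2$. This model has properties 1)–3). They persist in a neighborhood, since $D$ is compact and $f$, $G$, and $V$ depend continuously on $(\bar A,C)$ in $C^k$; see the end of Appendix II. ∎

## VII. LIMIT CYCLES AND OTHER ATTRACTORS

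We now combine Theorem 6.1 with Lemma 4.1 to obtain statements about the estimates themselves.

*Theorem 7.1:* Let $d=2$, $D=\{|\theta|\le4\}$, and $\delta'>0$. There is a nonempty open set of models with properties 1) and 2) of Theorem 6.1 for which the following holds, for either form of the EKF.

For every true value with $|\theta_0|\le1$ there is a closed curve $\mathcal C$ within Hausdorff distance $\delta'$ of the circle $|\theta-\theta_0|=1$. Start the algorithm at any fixed estimate within distance $2$ of $\theta_0$, including $\theta_0$ itself, with parameter covariance $(\gamma T)^{-1}I$. Then, with probability tending to one as $T\to\infty$, the set of limit points of $\hat\theta(t)$ is exactly $\mathcal C$, and $\Sigma(t)=O(1/t)$.

*Proof:* Write $\tilde\theta=\theta-\theta_0$. Apply Theorem 6.1 with $k=1$ to

$$
g(\theta,\theta_0)=(1-|\tilde\theta|^2)\tilde\theta+J\tilde\theta ,
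$$

where $J$ is as in Section V-B. Let $\mathcal R=\{R:\|\tilde R-I\|\le1/10\}$, in the operator norm. On this set $\|\tilde R^{-1}-I\|\le1/9$. Since $\tilde\theta^TJ\tilde\theta=0$,

$$
\tilde\theta^T\tilde R^{-1}g\ge\tfrac59|\tilde\theta|^2\ \text{ for }|\tilde\theta|\le\tfrac12,\qquad
\tilde\theta^T\tilde R^{-1}g\le-\tfrac{23}{9}|\tilde\theta|^2\ \text{ for }|\tilde\theta|=2 .
$$

Both $f$ and $g$ vanish at $\tilde\theta=0$, so (6.1) gives $|\gamma^{-1}f-g|=O(\delta|\tilde\theta|)$. For small $\delta$, the two inequalities therefore hold for $R^{-1}f$ as well, with the constants $1/2$ and $-2$. Moreover, $G$ takes its values in the interior of $\mathcal R$. Consequently

$$
\mathcal A=\{\tfrac12\le|\tilde\theta|\le2\}\times\mathcal R
$$

is forward invariant for both (4.3) and (6.2). Every solution starting with $0<|\tilde\theta|\le2$ and $R\in\mathcal R$ enters $\mathcal A$.

For solutions of (6.2) in $\mathcal A$ we have $\tilde R\to I$, and hence

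$$
\frac{d}{d\tau}|\tilde\theta|^2=2|\tilde\theta|^2\big(1-|\tilde\theta|^2+o(1)\big).
$$

They all tend to the periodic orbit $\{|\tilde\theta|=1,\ \tilde R=I\}$, whose nontrivial Floquet exponents are $-2$ and $-1$. A hyperbolic attracting periodic orbit persists under $C^1$-small perturbations and continues to attract a given compact part of its domain of attraction [15]. For small $\delta$, equation (4.3) thus has a nearby attracting periodic orbit $\Omega$ that attracts $\mathcal A$. One value of $\delta$ serves for all $\theta_0$, since (6.2) does not depend on $\theta_0$ when written in terms of $\tilde\theta$.

Apply Lemma 4.1 with $R_0=\gamma I$. Use part 1) if $\hat\theta(T)\ne\theta_0$, and otherwise part 2) with $\mathcal B=\{|\tilde\theta|\le1/2\}$. The limit set of $(\hat\theta(t),R(t))$ is contained in $\Omega$. By the tracking statement of the lemma it is forward invariant, and so it equals $\Omega$. Let $\mathcal C$ be the projection of $\Omega$ on the $\theta$-plane. Since $R(t)$ approaches $\mathcal R$, we also have $\Sigma(t)=O(1/t)$. ∎

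The period of $\Omega$ is close to $2\pi$. The estimate thus makes one revolution each time the number of observations is multiplied by about $e^{2\pi}$.

*Corollary 7.1:* Let $g$ be as in Theorem 6.1, fix $\theta_0\in D$, and let $\Lambda\subset\operatorname{int}D$ be an attractor of $\dot\theta=g(\theta,\theta_0)$. Fix a neighborhood $U$ of $\Lambda$ and an initial estimate in its domain of attraction. For $k=1$ and sufficiently small $\delta$, the models of Theorem 6.1 have the following properties.

1) Equation (4.3) has an attractor $\Omega$ whose projection lies in $U$. With $R_0=\gamma I$, the conclusions of Lemma 4.1 hold with probability $1-O(1/T)$.

2) If $\Lambda$ is a hyperbolic set without stationary points, then the flow on $\Omega$ is topologically equivalent to the flow of $g$ on $\Lambda$.

*Proof:* Equation (6.2) is a cascade of two asymptotically stable systems, so $\Lambda\times\{I\}$ is an attractor for it. Its domain of attraction contains the initial point. Choose a small compact trapping neighborhood of this attractor, with projection in $U$. For small $\delta$ it remains trapping for (4.3), and the solution from the initial point still enters it. Let $\Omega$ be its maximal invariant set, and apply Lemma 4.1.

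For 2), note that along $\Lambda\times\{I\}$ the variational equation of (6.2) is that of $g$, forced by a variation of $\tilde R$ that decays like $e^{-\tau}$. Integrate the unstable and flow components of the forced equation from $\tau=+\infty$. This gives an exponentially decaying solution for every initial variation of $\tilde R$. Together with the stable bundle of $\Lambda$, these solutions span a stable bundle complementary to the unstable and flow directions. Thus $\Lambda\times\{I\}$ is a locally maximal hyperbolic set. The flow on such a set is preserved, up to topological equivalence, by $C^1$-small perturbations [15, Ch. 18]. ∎

*Remark:* Chaotic hyperbolic attractors exist for flows in $\mathbb R^3$; see [16]. Three unknown entries therefore suffice for the EKF to converge to a strange attractor. It is not claimed that a sample path is dense in that attractor.

## VIII. CONCLUSIONS

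For the unmodified EKF, a correct model and correct noise covariances make the true parameter a stationary point. Up to approximation they imply nothing more about the motion of the estimates, even when the expected negative log likelihood is strictly convex. The estimates may be bounded and yet never converge, so there is in general no criterion that the algorithm minimizes.

This sharpens the case for the modification proposed in [2]. In its likelihood version, $V$ is a Lyapunov function for the associated differential equation. For the models constructed here, that equation has no cycles in $D$, and its only stationary value of $\theta$ is the true one. All the behavior in Section VII is thus produced by differentiating with the Kalman gain and the innovation variance held fixed.

The construction uses long delays and a weak coupling $\mu$. No attempt has been made to keep the order small, and the results do not say that such behavior is common in applications. The sample path results require a small initial parameter covariance, and the models have no input signal. It remains open what the smallest order is at which a limit cycle can occur.

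## APPENDIX I: PROOF OF LEMMA 4.1

The proof is an averaging argument in the spirit of [3] and [17]. The last step follows the idea of the nonconvergence results in [18].

Throughout, $T$ is large and $c$ denotes positive constants independent of $T$. The notation $\tilde O$ allows a fixed power of the logarithm of the current time. The argument $\theta_0$ of $f$ and $G$ is suppressed.

*Step 1: An event of high probability.* Let $t_0=T$ and $t_{j+1}=t_j+l_j$, where $l_j=\lfloor t_j^{1/3}\rfloor$. Let $Z_j(\theta)$ be the sum over $t_j\le t<t_{j+1}$ of

$$
\big(\psi\varepsilon/S-f,\ \ \psi\psi^T/S-G\big),
$$

formed from the stationary processes (4.1). Let $\mathcal E$ be the event that

$$
|y(t)|\le\log(T+|t|)\ \text{ for all }t\in\mathbb Z,\qquad
\|Z_j\|_{C^1(D)}\le l_jt_j^{-1/8}\ \text{ for all }j .
$$

The processes (4.1) and their $\theta$-derivatives are jointly Gaussian, with covariances that decay exponentially, uniformly on $D$. Hence $Z_j(\theta)$ and its first two derivatives have mean zero and variance $O(l_j)$. They are quadratic in Gaussian variables, so their $L^p$ norms are $O(l_j^{1/2})$ for every finite $p$ [19, Ch. 5].

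The Sobolev embedding $W^{2,p}(D)\subset C^1(D)$, for $p>d$, and Markov's inequality now show that the $j$th bound fails with probability $O(t_j^{-p/24})$. Take $p\ge48$, and use the Gaussian tail of $y$. This gives $P(\mathcal E)=1-O(1/T)$. Steps 2–5 are deterministic arguments on $\mathcal E$.

*Step 2: Bounds on the filter.* Fix a compact set $\mathcal K\subset\operatorname{int}D\times\{R>0\}$. Let $t_*$ be the first time that $(\hat\theta(t),R(t))\notin\mathcal K$. We show by induction that, for $t<t_*$,

$$
\Pi(t)\le cI,\qquad |\hat x(t)|+|W(t)|\le c\log t,\qquad |\Delta(t)|\le c\,t^{-1}\log^2t . \tag{A.1}
$$

The induction hypothesis is used only through the bound $|\Delta(i)|\le T^{-1/2}$ for $i<t$.

The matrices $A(\theta^*(i))$, $i<t$, vary slowly in a compact set of stable matrices. Their products therefore decay exponentially, with uniform constants [20]. Since $\Pi(i+1)\le A\Pi(i)A^T+I$, the first bound follows.

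The Riccati equation also gives $\Pi(i+1)\ge F_i\Pi(i)F_i^T+I$. Thus $F_i\Pi(i)F_i^T\le(1-1/c)\Pi(i+1)$, and $\Pi(i)$ is bounded below. Products of the $F_i$ consequently decay exponentially too.

By (3.2) and (3.3),

$$
\begin{aligned}
\hat x(i+1)&=F_i\hat x+A(\theta^*)\ell\,y+O\big(|\Delta|(|\hat x|+|W|)\big),\\
W(i+1)&=F_iW+O\big(|\hat x|+|y|+|\Delta||W|\big).
\end{aligned}
$$

Let $X_1$ and $X_2$ be the maxima of $|\hat x|$ and $|W|$ up to time $t$. Then

$$
X_1\le c\big(\log t+T^{-1/2}(X_1+X_2)\big),\qquad X_2\le c\big(X_1+\log t+T^{-1/2}X_2\big),
$$

which yields the second bound in (A.1). The third follows from $\Sigma(t+1)\le\Sigma(t)=R^{-1}(t)/t$. It implies $|\Delta(t)|\le T^{-1/2}$, which completes the induction.

We also have

$$
R(t+1)-R(t)=\frac{\psi\psi^T/S-R(t)}{t+1}=\tilde O(1/t). \tag{A.2}
$$

*Step 3: Freezing the parameter.* Write $\theta_{(j)}=\hat\theta(t_j)$ and $R_j=R(t_j)$. Let $t_j\le t<\min(t_{j+1},t_*)$. For a fixed dynamics matrix, the Riccati map $\mathrm{Ric}$ satisfies

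$$
\mathrm{Ric}(\Pi)-\mathrm{Ric}(\Pi')=F(\Pi-\Pi')F'^T,
$$

where $F$ and $F'$ are the corresponding closed-loop matrices. With $\theta=\theta_{(j)}$ and $d_i=|\hat\theta(i)-\theta|+|\Delta(i)|$, it follows that

$$
\Pi(i+1)-\Pi(\theta)=F_i\,[\Pi(i)-\Pi(\theta)]\,F^T(\theta)+O(d_i).
$$

Similarly, subtract (4.1) from (3.3). The differences $\hat x(i)-\hat x(i;\theta)$ and $W(i)-W(i;\theta)$ obey linear recursions with the matrix $F_i$. The first is driven by terms of size $\tilde O(d_i+|\Pi(i)-\Pi(\theta)|)$. The second is driven by such terms and by the first difference.

By (A.1), $d_i=\tilde O((1+|i-t_j|)/i)$. All three differences at time $t$ are therefore

$$
\tilde O\Big(e^{-(t-T)/c}+\sum_{T\le i<t}e^{-(t-i)/c}d_i\Big)=\tilde O\big(e^{-(t-T)/c}+t^{-2/3}\big). \tag{A.3}
$$

*Step 4: The recursion over blocks.* Let $\kappa_j=l_j/t_j$ and $\tau_j=\sum_{i<j}\kappa_i$. For $j\ge i$ we have $\tau_j-\tau_i=\log(t_j/t_i)+O(t_i^{-2/3})$. Put $\tilde\theta_j=\theta_{(j)}-\theta_0$ and

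$$
Y_j=\sum_{t_j\le t<t_{j+1}}\psi(t;\theta_0)\varepsilon(t;\theta_0)/S(\theta_0).
$$

By (4.4), $Y_j$ is the first component of $Z_j(\theta_0)$.

Sum (3.2) and (A.2) over a block that ends before $t_*$. Within the block, $\Sigma(t+1)=t_j^{-1}[R_j^{-1}+\tilde O(t_j^{-2/3})]$. Using (A.3) and the bound on $Z_j$, we get

$$
\tilde\theta_{j+1}=\tilde\theta_j+\kappa_j\Big[R_j^{-1}f(\theta_{(j)})+O(t_j^{-1/8}|\tilde\theta_j|)\Big]+t_j^{-1}R_j^{-1}Y_j+r_j, \tag{A.4}
$$

$$
R_{j+1}=R_j+\kappa_j\Big[G(\theta_{(j)})-R_j+O(t_j^{-1/8})\Big]. \tag{A.5}
$$

Here $r_0=\kappa_0\tilde O(T^{-1/3})$, and $r_j=\kappa_j\tilde O(t_j^{-2/3})$ for $j\ge1$. In particular, $\sum_j|r_j|=o(T^{-1/2})$.

*Step 5: Proof of 1).* Since $|Y_j|\le l_jt_j^{-1/8}$, the recursion (A.4), (A.5) is Euler's method for (4.3), with an error $O(t_j^{-1/8})$ in the right side. Fix a time span, and suppose that the solution of (4.3) from $(\theta_{(j)},R_j)$ keeps a fixed distance from the complement of $\mathcal K$ during it. Gronwall's inequality shows that the iterates stay within $O(t_j^{-1/8})$ of this solution. The motion inside a block is $\tilde O(t_j^{-2/3})$, so the algorithm does not leave $\mathcal K$ meanwhile.

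Choose a compact neighborhood $\mathcal K_0$ of $\Omega$ that lies in the domain of attraction and contains the initial point. Attraction is uniform on $\mathcal K_0$. We can thus choose $\mathcal K$ to contain a fixed neighborhood of all forward solutions from $\mathcal K_0$. We can also choose $\tau_*$ such that these solutions lie in a fixed compact subset of $\operatorname{int}\mathcal K_0$ at all times $\tau\ge\tau_*$.

For large $T$, an iterate in $\mathcal K_0$ is then followed by another one in $\mathcal K_0$, after a time between $\tau_*$ and $\tau_*+1$, with no exit from $\mathcal K$ in between. Hence $t_*=\infty$. Since $t_j^{-1/8}\to0$, Gronwall's inequality now gives the tracking statement for every $\bar\tau$. Together with uniform attraction, this gives convergence to $\Omega$.

*Step 6: Proof of 2).* Let $\mathcal K_0$ now contain a neighborhood of $\partial\mathcal B\times\mathcal R$, and let $\mathcal K$ also contain a neighborhood of $\mathcal B\times\mathcal R$. Let $j_*$ be the first $j$ for which $\theta_{(j)}\notin\operatorname{int}\mathcal B$ or $R_j\notin\mathcal R$. On $\mathcal E$, (A.5) and convexity give $R_j\in\mathcal R$ for $j\le j_*$. If $j_*<\infty$, the iterate at $j_*$ therefore lies in $\mathcal K_0$, and Step 5 applies from there on. It remains to show that $P(\mathcal E,\ j_*=\infty)\to0$.

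The sums

$$
N_j=\sum_{i<\min(j,j_*)}t_i^{-1}R_i^{-1}Y_i
$$

form a martingale. By Doob's inequality,

$$
E\sup_{j\ge i}|N_j-N_i|^2\le c/t_i . \tag{A.6}
$$

Let $s_i=\sup_{j\ge i}|N_j-N_i|+\sum_{j<j_*}|r_j|$. We claim that, for a constant $c_1$,

$$
|\tilde\theta_i|\le c_1s_i\ \text{ for all }i,\qquad\text{on }\mathcal E\cap\{j_*=\infty\}. \tag{A.7}
$$

To see this, put $\phi_j=\tilde\theta_j-(N_j-N_i)-\sum_{i\le l<j}r_l$ for $j\ge i$. Then $|\phi_j-\tilde\theta_j|\le s_i$, and $\phi_{j+1}-\phi_j$ is $\kappa_j$ times the bracket in (A.4). This bracket has norm at most $c|\tilde\theta_j|$. By (4.5), its scalar product with $\tilde\theta_j$ is at least $c_0|\tilde\theta_j|^2/2$. If $|\phi_j|>c_1s_i$ and $c_1$ is large, it follows that

$$
|\phi_{j+1}|^2\ge(1+c_0\kappa_j/2)\,|\phi_j|^2 .
$$

Since $\sum\kappa_j=\infty$, a violation of (A.7) would make $\phi_j$ unbounded, contradicting $j_*=\infty$.

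Now fix $\bar\tau\ge1$, and let $i$ be the first index with $\tau_i\ge\bar\tau$. By (A.4), (A.6), and Gronwall's inequality, $\max_{j\le\min(i,j_*)}|\tilde\theta_j|$ is $O(T^{-1/2})$ in probability. Thus $j_*>i$ with probability tending to one. By (A.5), $R_j-\bar R(\tau_j)\to0$ in probability, uniformly for $j\le i$, where $\bar R'=G(\theta_0)-\bar R$ and $\bar R(0)=R_0$.

The summands of $Y_j$ are stationary ergodic martingale differences with covariance $G(\theta_0)>0$. Their normalized partial sums converge weakly to a Brownian motion $B$ with that covariance [21, Theorem 23.1]. In $N_j$, the bounded predictable factor $R_j^{-1}$ may be replaced by $\bar R^{-1}(\tau_j)$, at a cost of $o(T^{-1/2})$ in probability. Linearizing $f$ in (A.4), we conclude that $\sqrt T\,\tilde\theta_i$ converges in law to $X(\bar\tau)$, where

$$
dX=\bar R^{-1}(\tau)\big[f'(\theta_0)X\,d\tau+e^{-\tau/2}dB\big],\qquad X(0)=0,
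$$

and $f'$ is the Jacobian in $\theta$.

By (4.5), the transition matrices of this linear equation do not decrease the Euclidean norm. Hence $X(\bar\tau)$ is Gaussian with covariance at least $I/c$, uniformly for $\bar\tau\ge1$. From (A.6), (A.7), and Chebyshev's inequality,

$$
\limsup_{T\to\infty}P(\mathcal E,\ j_*=\infty)\le P\big(|X(\bar\tau)|\le e^{-\bar\tau/4}\big)+c\,e^{-\bar\tau/2}.
$$

Letting $\bar\tau\to\infty$ completes the proof. ∎

## APPENDIX II: PROOF OF LEMMA 5.1

The right sides of (5.3) do not change if $a$ is multiplied by a power of $z$. We may therefore assume that $a$ and $ba$ are polynomials that vanish at $z=0$.

*Step 1: A state-space form.* Let $N$ exceed the absolute values of all exponents in $a$, $b$, and $m$. As the state of (5.1) take

$$
x(t)=\big(u(t-1),\dots,u(t-N);\ w(t+N),\dots,w(t-N);\ x_n(t)\big).
$$

The first $d$ components are updated by $u(t)=\theta x_n(t)$. Since $z^2$ divides $m$, the value $x_n(t+1)$ is a linear function of $x(t)$ that does not involve $\theta$. So is $y(t)$. Hence

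$$
x(t+1)=A(\theta)x(t)+q\,w(t+N+1),\qquad y(t)=Cx(t),
$$

where $A(\theta)$ has the form (2.2) and $q$ is a coordinate vector. For the moment, $Q^v=qq^T$ and $Q^e=0$.

In the absence of noise the $w$-register empties in finite time, after which $x_n=\theta^Tm(z)x_n$. Thus $A(\theta)$ is stable on $D$. From (5.1),

$$
x_n=\frac{b}{1-\theta^Tm}\,w,\qquad y=H_\theta w,\qquad H_\theta=1+\mu\,bh_\theta .
$$

The function $H_\theta$ is analytic on the closed unit disk, and $H_\theta(0)=1$. For small $\mu$ it has no zeros there, for any $\theta\in D$.

*Step 2: The stationary filter.* Write $A=A(\theta)$. Then $x(t)=\sum_{i\ge-N}A^{N+i}q\,w(t-i)$. Comparison with $y=H_\theta w$ shows that $CA^iq=0$ for $i<N$ and $CA^Nq=1$. Direct substitution now shows that

$$
\Pi=\sum_{i=0}^NA^iqq^T(A^T)^i
$$

solves the stationary Riccati equation, with $S=1$ and $\ell=A^Nq$. Also, $H_\theta=1+zC(I-zA)^{-1}A\ell$. For $F=A-A\ell C$ this gives

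$$
\det(I-zF)=H_\theta\det(I-zA),\qquad C(I-zF)^{-1}=H_\theta^{-1}\,C(I-zA)^{-1}. \tag{B.1}
$$

By the first identity, $\Pi$ is the stabilizing solution.

For any stationary data, (4.1) gives

$$
\hat x=\sum_{i\ge1}A^{N+i}q\,z^i\varepsilon,\qquad
\hat x+\ell\varepsilon=\sum_{i\ge0}A^{N+i}q\,z^i\varepsilon,\qquad
\varepsilon=H_\theta^{-1}y .
$$

Taking last components, we obtain $x_n^*=[\,b/(1-\theta^Tm)\,]_+\,\varepsilon$.

The row vector $zC(I-zA)^{-1}\Gamma$ is the transfer function to $y$ from a signal added to $u$ in (5.1). Solving (5.1) shows that it is the transpose of

$$
\mu\,(a+h_\theta m)=\mu\,(1-\theta^Tm)\nabla h_\theta .
$$

Since $\psi^T=zC(I-zF)^{-1}\Gamma x_n^*$, the second identity in (B.1) gives $\psi=\mu H_\theta^{-1}\rho_\theta\nabla h_\theta\,\varepsilon$. Inserting the data $y=H_{\theta_0}w$, we find

$$
\psi=\mu\,H_\theta^{-2}H_{\theta_0}\,\rho_\theta\nabla h_\theta\,w,\qquad
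\varepsilon=w+\mu\,H_\theta^{-1}\,b\,(h_{\theta_0}-h_\theta)\,w .
$$

Both $\psi(t)$ and $\varepsilon(t)-w(t)$ depend only on $w(t-1),w(t-2),\dots$. Therefore

$$
\begin{aligned}
f&=\mu^2\big\langle H_\theta^{-2}H_{\theta_0}\rho_\theta\nabla h_\theta,\ H_\theta^{-1}b\,(h_{\theta_0}-h_\theta)\big\rangle,\\
G&=\mu^2\big\langle H_\theta^{-2}H_{\theta_0}\rho_\theta\nabla h_\theta,\ H_\theta^{-2}H_{\theta_0}\rho_\theta\nabla h_\theta^T\big\rangle,\\
V&=\tfrac12+\tfrac12\mu^2\big\|H_\theta^{-1}b\,(h_{\theta_0}-h_\theta)\big\|^2 .
\end{aligned}
$$

As $\mu\to0$, we have $H_\theta\to1$ together with all $\theta$-derivatives, uniformly for $|z|=1$ and $\theta\in D$. This proves (5.3) for the singular covariances of Step 1.

*Step 3: Identity covariances.* At a stabilizing solution with $S>0$, the derivative of the stationary Riccati equation with respect to $\Pi$ is the invertible map $X\mapsto X-FXF^T$. By the implicit function theorem and the uniqueness of stabilizing solutions, $\Pi$ is locally a smooth function of $(\bar A,C,Q^v,Q^e,\theta)$. The functions $f$, $G$, and $V$ are given by integrals over the unit circle of rational functions that have no poles there. They are therefore smooth in these variables and in $\theta_0$. Since $D$ is compact, they depend continuously on $(\bar A,C,Q^v,Q^e)$ in $C^k(D\times D)$.

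For each $\mu$, replace the covariances, in both the system and the filter, by

$$
Q^v=qq^T+\nu^2(I-qq^T),\qquad Q^e=\nu^2 .
$$

Choose $\nu>0$ so small that $f$, $G$, and $V$ change by less than $\mu^3$ in $C^k$. Finally, divide $y$, and every state component except the one selected by $q$, by $\nu$. The covariances become (2.3). The form (2.2) is preserved, because the first $d$ components and the last one are scaled alike. The functions $f$ and $G$ are unchanged, and $V$ changes by a constant. ∎
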